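\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf On the limits of approximating reachability entropy\\ from finite abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachability entropy is the infimal data rate at which a reach-while-stay specification can be enforced. This work studies how accurately it can be bounded from a finite abstraction with at most $N$ states and inputs and at most $d$ successors per state and input. We first bound the entropy of the abstraction in polynomial time with an error of at most $\max\{\log_2 d,\log_2(1+\ln N)\}$ bits. Then we show that both terms are sharp. The second cannot be lowered by any constant unless $\mathrm{P}=\mathrm{NP}$. Under the exponential time hypothesis, and for $2\le d\le N^{o(1)}$, no polynomial-time algorithm can tell entropy zero from entropy at least $(1-\eps)\log_2 d$. With ``at most $\eps$'' in place of zero, this holds already for grid abstractions of scalar Lipschitz systems whose safe set is a finite union of intervals. We also give an algorithm that runs in time $N^{O(L)}$, for $L\le\log_2 N/\log_2\log_2 N$, and is accurate up to a constant factor and an additive term $O((\log N)/L)$. Two examples illustrate the results.
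\end{abstract}

\section{INTRODUCTION}
When sensors and controllers communicate over a shared network, each feedback loop has to be given part of the bandwidth. The least rate that a loop needs depends on the plant and on the task, and for many tasks it equals an entropy of the plant; see the survey~\cite{survey}. Closed formulas are rare for nonlinear plants. A designer therefore works with computed upper bounds, and any slack in them is wasted bandwidth.

For set invariance, the relevant quantities are the topological feedback entropy of~\cite{nair} and the invariance entropy of~\cite{ck}. The results in~\cite{rz,trz} extended them to uncertain systems and to finite abstractions in the sense of~\cite{frr}. Graph algorithms for upper bounds were developed in~\cite{tkz}, where the size of the gap to the true value was left open. In~\cite{tz}, Tomar and Zamani introduced the reachability entropy $h(Q,T)$ for the task of reaching $T$ while staying in $Q$. They proved a data-rate theorem and computed upper bounds from a memoryless controller for a finite abstraction. A different measure, the sensing cost of a safety specification, is known to be EXPTIME-complete to compute exactly~\cite{akk}. We know of no earlier error guarantee for a polynomial-time bound on the reachability or invariance entropy of a finite system, and of no lower bound on that error.

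In this work, we ask how far the numerical procedure of~\cite{tz} can be improved. Let the abstraction have $n$ states in $Q\setminus T$ and at most $d$ successors per state and input, and let $N$ be the larger of $n$ and the number of inputs. The procedure can be off by $\log n$ bits (Example~\ref{eg:chain}). Theorem~\ref{thm:poly} lowers the error, by elementary means, to $\log(1+\ln n)$ if some state cannot avoid the target, and to $\log d$ otherwise. The first figure is optimal up to $o(1)$ bits unless $\mathrm P=\mathrm{NP}$. The second looks crude, since it comes from reporting every transition to the controller. Our main result, Theorem~\ref{thm:main}, shows that it is optimal too. Under the exponential time hypothesis (ETH), saving any fixed fraction of $\log d$ takes time $N^{\Omega(\log N/\log d)}$, for $d$ between $2$ and a small power of $N$. The hard instances can be taken to be grid abstractions of scalar Lipschitz systems with disconnected safe sets. Theorem~\ref{thm:lp} shows that time $N^{O(\log N/\log d)}$ does save a fixed fraction once $d$ exceeds a fixed power of $\log N$.

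The lower bound adapts the idea of checking a proof in one pass with little memory by fingerprinting, which goes back to Lipton~\cite{lipton} and to Condon's work on the max word problem~\cite{condon}. Here the check must withstand a coder that sees its random seed, it must be carried out by Lipschitz maps, and it may waste almost none of the $\log d$ bits generated per step. The algorithm uses a lifted linear program in the spirit of~\cite{sa}, rounding by conditioning as in~\cite{brs}, and an iteration on budgets as in energy games~\cite{brim}.

\emph{\textbf{Notation.}} We write $\#A$ for the cardinality of $A$, $[i;j]$ for the integers from $i$ to $j$, and $\log$ for the base-$2$ logarithm. A \emph{word} is a finite sequence of inputs. The \emph{error} of an upper bound $\bar h$ on $h$ is $\bar h-h$.

\section{Reachability Entropy of Finite Systems}\label{sec:pre}
A \emph{system} is a triple $\Sigma=(X,U,F)$, where $F(x,u)\subseteq X$ is the nonempty set of successors of the state $x\in X$ under the input $u\in U$. Fix $T\subset Q\subset X$ with $S:=Q\setminus T\neq\emptyset$, and put $F_S(x,u):=F(x,u)\cap S$. An input $u$ is \emph{safe} at $x$ if $F(x,u)\subseteq Q$. We state the definition of~\cite{tz} in terms of trees.

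\begin{definition}\label{def:tree}
Consider a finite rooted tree in which each node $\pi$ other than the root carries a set $A_\pi\subseteq S$ and an input $u_\pi$. Let $Y_\pi$ be the union of the sets carried by the children of $\pi$. The tree is \emph{reach-spanning} if $Y_\pi=S$ at the root and $F(A_\pi,u_\pi)\subseteq Y_\pi\cup T$ at all other nodes. A node is \emph{terminal} if $F(A_\pi,u_\pi)$ meets $T$.

Let $|\pi|$ be the depth of $\pi$, let $b(\pi)$ be its number of children, and let $c(\pi)$ be the sum of $\log b$ over its proper ancestors. The \emph{rate} of the tree is the maximum of $c(\pi)/|\pi|$ over terminal nodes. The \emph{reachability entropy} $h=h(Q,T)$ is the infimum of the rates of all reach-spanning trees.
\end{definition}

This agrees with~\cite{tz}. The prefixes of a reach-spanning set, with $T$ omitted, form a reach-spanning tree. Conversely, prune from a tree all nodes with empty sets and all but one of any siblings with equal sets. The paths to terminal nodes, each followed by $T$, then form a reach-spanning set together with the sequence $T$. Neither passage increases the rate. In~\cite{tz} the entropy is also declared zero if one constant input solves the task. For finite systems that case is a tree without branching, and for the scalar systems of Section~\ref{sec:lower} it does not occur.

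A coder-controller transmits one symbol per step until $T$ is entered. A symbol \emph{costs} $\log b$ bits if $b$ symbols are possible after the earlier ones. The following facts are standard; cf.~\cite[Thm.~1]{tz} and~\cite{trz}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Suppose that a coder-controller solves the task in bounded time, and that every run entering $T$ at time $t$ costs at most $Rt$ bits. Then $h\le R$.
\item If no node of a set $\Pi$ is an ancestor of another, then $\sum_{\pi\in\Pi}2^{-c(\pi)}\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, take as nodes the symbol sequences that occur. Give each the input that it triggers and the set of states at which its last symbol can be sent. For the second, $2^{-c(\pi)}$ is the probability that a uniformly random descent from the root visits $\pi$.
\end{proof}

Given a finite partition of $X$ in which $Q$ and $T$ are unions of cells, the \emph{abstraction} of $\Sigma$ has the cells as states. The successors of a cell $A$ under $u$ are the cells that meet $F(A,u)$. Its entropy is at least that of $\Sigma$~\cite[Thm.~2]{tz}.

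An \emph{instance} is a finite system with $h<\infty$, given by the table of the sets $F(x,u)$ for $x\in S$. We merge each of $T$ and $X\setminus Q$ into one state, which does not affect $h$. We put $n:=\#S$, and call $N:=\max\{n,\#U\}$ the \emph{size} and $d:=\max_{x\in S,u\in U}\#F(x,u)$ the \emph{branching}. Backward iteration from $T$ gives a state feedback that solves the task within $n$ steps. The \emph{finishing controller} runs this feedback and transmits the state at every step, at a total cost of at most $n\log n$ bits.

The target is \emph{avoidable} if every $x\in S$ has an input $u$ with $F(x,u)\subseteq S$. Let $\chi\le n$ be the least size of a set of inputs that contains a safe input for every $x\in S$.

\begin{theorem}\label{thm:poly}
Every instance satisfies $h\le\log\chi$.
\begin{enumerate}
\item If the target is avoidable, then $h\le\log d$. This bound has error at most $\log d$.
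\item Otherwise $h=\log\chi$, and an upper bound with error at most $\log(1+\ln n)$ can be computed in polynomial time.
\item Let $\eps>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time upper bound has error at most $\log\ln n-\eps$ for all large $n$, even when $d=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $k$ steps, transmit the name of a safe input from a fixed set of $\chi$ inputs, and then use the finishing controller. The rate is at most $\log\chi+(n\log n)/k$, and $k$ is arbitrary.

If the target is avoidable, transmit the initial state, stay in $S$ for $k$ steps while reporting which successor occurred, and then finish. The rate is at most $\log d+(n+1)(\log n)/k$.

If it is not avoidable, then at some $x\in S$ every safe input may lead to $T$. In any reach-spanning tree, a child of the root whose set contains $x$ is terminal. The root has at least $\chi$ children, so $h\ge\log\chi$. Finding $\chi$ is a set cover problem, which the greedy algorithm solves within a factor $1+\ln n$~\cite{chvatal}.

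Conversely, given a set cover problem on $n$ elements, take the elements as $S$ and the sets as inputs. Let $u$ move $x$ to $T$ if $x\in u$, and out of $Q$ otherwise. Then $2^h$ is the size of a smallest cover. Approximating this size within a factor $(1-\alpha)\ln n$ is NP-hard for every $\alpha>0$~\cite{ds}.
\end{proof}

\section{A Lower Bound for Avoidable Targets}\label{sec:lower}
We use ETH in the form given by the sparsification lemma~\cite{ipz}: there is $s_0>0$ such that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{s_0M})$.

We turn a formula into a scalar system that runs in periods. For most of a period, the system expands by the factor $d$ and thereby produces a \emph{seed} that the controller does not know. In the rest of the period, the inputs spell out an assignment, which is checked against the seed. A satisfying assignment passes for all seeds. If there is none, the controller has to learn almost the entire seed in every period.

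\subsection{The scalar system}
Consider a formula with $M$ clauses of three literals each. Let $d\ge2$, $J\ge8$, $\ell\ge1$ and $g$ be integers with
\begin{equation}\label{eq:par}
g\ge J(\ell+2),\qquad q:=d^g\ge(3M)^J .
\end{equation}
In particular $q\ge16\ell$. Fix a prime $p$ with $q<p\le2q$.

Number the occurrences of literals from $0$ to $3M-1$. Let $\sigma$ be a permutation of these numbers whose cycles are the sets of occurrences of the same variable. Split the clauses into $\ell$ possibly empty groups of at most $\lceil M/\ell\rceil$ clauses. A \emph{claim} $\xi$ for a group assigns a value $\xi_o\in\{0,1\}$ to the variable in each occurrence $o$ of the group, so that every clause of the group has a true literal. Different occurrences of a variable may get different values. Define the polynomial
\[
\Phi_\xi(e):=\sum_o\xi_o\,(e^{o}-e^{\sigma(o)})\in\mathbb F_p[e].
\]
Choose one claim for each group and add their polynomials. The coefficient of $e^{\sigma(o)}$ in the sum is $\xi_{\sigma(o)}-\xi_o$. So the sum is the zero polynomial exactly when the claims come from one assignment, which then satisfies the formula. Otherwise the sum has fewer than $3M$ roots.

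Put $W:=q^2$, $W':=\lfloor W/2\rfloor$, $G:=g(J+2)$ and $D:=d^G=q^JW$. A \emph{seed} is a number $r\in[0;q^J-1]$, with base-$q$ digits $r_1,\dots,r_J$. For $t\in[0;G]$ and $i\in[0;\ell]$ let
\[
I_t:=[0,d^t),\qquad
C_i:=\bigcup_{r}\bigcup_{a=0}^{i(p-1)}\big(rW+2a+[0,1)\big).
\]
We write $(r,a)$ for the cell $rW+2a+[0,1)$. Since $4\ell q\le W/4$, it lies in $rW+[0,W/4)$. The \emph{layers} are, in this order,
\[
I_0,\dots,I_G,\ \underbrace{C_0,\dots,C_\ell}_{\text{round }1},\ \dots,\ \underbrace{C_0,\dots,C_\ell}_{\text{round }J},\ C_0 .
\]
By~\eqref{eq:par}, their number $\tau$ satisfies
\begin{equation}\label{eq:tau}
J\le\tau=G+J(\ell+1)+2\le g(J+3).
\end{equation}
Number the layers from $0$, and place layer $t$ on the line by shifting it by $4tD$. Let $S$ be the union of the shifted layers, $T:=4\tau D+[0,1)$ and $Q:=S\cup T$. We regard $T$ as an extra layer.

Each input belongs to one of the layers in $S$ and has a destination, which is the next layer unless stated otherwise. We describe its map in the unshifted coordinates of these two layers.
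\begin{itemize}
\item \emph{Expand.} On $I_t$ with $t<G$ there is one input, $x\mapsto dx$.
\item \emph{Separate.} On $I_G$ there are two inputs. Each is a continuous map $\phi$ that is affine on $[0,W']$ and on $[W',W]$, with $\phi(x+W)=\phi(x)+W$. The first has $\phi(0)=0$ and $\phi(W')=1$. The second has $\phi(W')=0$ and $\phi(W)=1$. Each thus maps one of the two parts of $rW+[0,W)$ affinely onto the cell $(r,0)$, and the other part outside $C_0$.
\item \emph{Add.} On $C_{i-1}$ in round $j$, with $i\in[1;\ell]$, there is one input for each claim $\xi$ for group $i$. It translates $(r,a)$ onto $(r,a+\Phi_\xi(r_j))$, where $\Phi_\xi(r_j)$ is read in $[0;p-1]$.
\item \emph{Test.} On $C_\ell$ in round $j$, the \emph{zero test} passes the cells $(r,a)$ with $p\mid a$. For each $e\in[0;q-1]$, the input \emph{guess $e$} passes the cells with $r_j=e$. A cell that passes is translated onto $(r,0)$. Any other cell is translated onto $rW+[1,2)$, which is outside $C_0$.
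\item \emph{Close.} On the last copy of $C_0$, the inputs \emph{repeat} and \emph{stop} have destinations $I_0$ and $T$. Both translate every cell onto $[0,1)$.
\end{itemize}
On all layers other than its own, an input takes the constant value $-1$ in the coordinates of its destination. This point is outside $Q$. Affine interpolation across the gaps of $Q$, with constant extension at both ends, gives maps $f(\cdot,u):\R\to\R$. Let $\Sigma$ be the system $x^+=f(x,u)$.

Let $\Sigma'$ be $\Sigma$ with a third, discontinuous, separating input, which maps all of $rW+[0,W)$ affinely onto $(r,0)$ for every $r$. The \emph{grid abstraction} of either system uses the partition into the cells $[i,i+1)\subseteq Q$, $i\in\Z$, and the set $\R\setminus Q$.

\begin{lemma}\label{lem:lip}
The maps of $\Sigma$ are piecewise affine and $d$-Lipschitz. The grid abstractions of $\Sigma$ and $\Sigma'$ are instances with avoidable target and branching $d$.
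\end{lemma}
\begin{proof}
It suffices to check the Lipschitz bound on $Q$. Distinct layers are at least $3D$ apart, and the values of each input lie in an interval of length $2D$. So we need only consider an input on its own layer.

The expanding maps have slope $d$, and the separating maps have slopes at most $(W-1)/W'\le2$. Under adding and testing, points with seed $r$ and their images lie in $rW+[0,W/4)$. Distances between points with different seeds therefore grow by a factor of at most $5/3$. For a fixed seed, adding is a translation. Testing for a fixed seed, and closing, translate cells that are at least $1$ apart into one interval of length $2$. All these ratios are at most $d$.

Each input maps each cell of $S$ outside $Q$, into one cell, or onto $d$ cells. Every cell has an input that takes it into the next layer, a correct guess being one at the tests. From the last copy of $C_0$, both $I_0$ and $T$ can be reached. So the target is avoidable and $h<\infty$.
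\end{proof}

\begin{lemma}\label{lem:gap}
If the formula is satisfiable, then $\Sigma$ and its grid abstraction have entropy at most $1/\tau$, while $\Sigma'$ and its grid abstraction have entropy zero. Otherwise all four entropies are at least $(1-4/J)\log d$.
\end{lemma}
\begin{proof}
Abstraction does not decrease the entropy. We therefore prove the upper bounds for the abstractions and the lower bound for the scalar systems.

\emph{Showing the upper bounds:} transmit the current cell until $I_0$ is reached, which costs at most $\tau\log n$ bits. Then run $k$ periods of $\tau$ steps, closing the last one with stop. In every round, use the claims of a satisfying assignment and then the zero test, which all seeds pass. The only information needed in a period is the bit that selects the separating input, and $\Sigma'$ does not need even that. The target is entered after at least $k\tau$ steps. Now let $k\to\infty$.

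\emph{Showing the lower bound:} fix a word of length $\tau$, and call a point of $I_0$ a survivor if its trajectory stays in $Q$. There are no survivors unless each input belongs to the current layer. For each seed $r$, the points that reach $(r,0)$ at the separating step form an interval of length at most $q^{-J}$. This interval is mapped affinely onto that cell, which is only translated for the rest of the period.

In round $j$, the word fixes all claims and the test. The zero test passes fewer than $3M$ values of $r_j$, because the formula is unsatisfiable. A guess passes one value. So at most $(3M)^J\le q$ seeds survive. The survivors thus form intervals of total length at most $\theta:=q^{1-J}$, each mapped affinely onto $I_0$ or $T$. By induction, a word of length $k\tau$ steers a subset of $I_0$ of measure at most $\theta^k$ through $S$ to $T$.

Now take any reach-spanning tree. Following a point of $I_0$ down the tree leads to a terminal node whose word steers that point through $S$ to $T$. Let $\Pi$ be the set of nodes obtained in this way. Their words have lengths divisible by $\tau$ and contain stop in the last position only. Hence no node of $\Pi$ is an ancestor of another, and Lemma~\ref{lem:basic} gives
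\[
\sum_{\pi\in\Pi}2^{-c(\pi)}\le1\le\sum_{\pi\in\Pi}\theta^{|\pi|/\tau}.
\]
So some $\pi\in\Pi$ has $2^{-c(\pi)}\le\theta^{|\pi|/\tau}$. By~\eqref{eq:tau},
\[
\frac{c(\pi)}{|\pi|}\ge\frac{(J-1)g\log d}{g(J+3)}\ge\Big(1-\frac4J\Big)\log d .
\]
\end{proof}

\subsection{The running time needed to beat $\log d$}
We can now state the main result.

\begin{theorem}\label{thm:main}
Assume ETH. For every $\eps\in(0,1/2)$ there is $\eta>0$ with the following property. Let $d=d(N)$ be a nondecreasing integer function, computable in time $O(N)$, with $2\le d(N)\le N^\eta$ for large $N$. Consider instances of size $N$ with avoidable target and branching at most $d$. No algorithm with running time $O(N^{\eta\log N/\log d})$ can distinguish
\begin{enumerate}
\item $h=0$ from $h\ge(1-\eps)\log d$, or
\item $h\le\eps$ from $h\ge(1-\eps)\log d$, even if the instance is the grid abstraction of a scalar, piecewise affine, $d$-Lipschitz system whose own entropy obeys the same bound.
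\end{enumerate}
In particular, if $d=N^{o(1)}$, then no polynomial-time upper bound has error less than $(1-\eps)\log d$ on all instances with avoidable target and branching at most $d$.
\end{theorem}
\begin{proof}
Put $J:=\lceil4/\eps\rceil$ and $\kappa:=J(J+2)$, and let $\eta\le1/(24\kappa)$. We consider only those $N$ beyond which $2\le d(N)\le N^\eta$ holds. Then $\Lambda:=\log N/\log d(N)\ge1/\eta$.

Given a formula with a large number $M$ of clauses, let $N$ be the least power of two with $\Lambda\log N\ge100\kappa M$. Since $d$ is nondecreasing, doubling $N$ multiplies $\Lambda\log N$ by at most $4$. Hence
\begin{equation}\label{eq:size}
100\kappa M\le\Lambda\log N\le400\kappa M .
\end{equation}
Choose $g:=\lfloor\Lambda/(2J+4)\rfloor$ and $\ell:=\lfloor g/J\rfloor-2$. Then $g\ge\Lambda/(4J+8)\ge6J$ and $\ell\ge g/(2J)\ge\Lambda/(8\kappa)$. Also $q\ge N^{1/(4J+8)}$ and $M\le\log^2N$, so~\eqref{eq:par} holds for large $M$.

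There are $\tau\le\log N$ layers in $S$, each with at most $D\le\sqrt N$ cells. By~\eqref{eq:size}, $3\lceil M/\ell\rceil\le3+0.24\log N$, so each layer also has at most $\sqrt N$ inputs. After adding copies of an expanding input, the grid abstractions have size exactly $N$. They can be constructed in time $O(N^{C})$ for an absolute constant $C\ge1$.

By Lemmas~\ref{lem:lip} and~\ref{lem:gap}, an algorithm for the first problem decides satisfiability when run on the abstraction of $\Sigma'$. Since $1/\tau\le\eps$, an algorithm for the second does so on the abstraction of $\Sigma$. As $\eta\Lambda\ge1$, the total time is
\[
O(N^{C\eta\Lambda})=O(2^{400C\kappa\eta M}).
\]
This contradicts ETH once $\eta\le s_0/(400C\kappa)$. Finally, an upper bound with error less than $(1-\eps)\log d$ solves the first problem, and $\Lambda\to\infty$ if $d=N^{o(1)}$.
\end{proof}

\begin{remark}
The same systems limit the numerical estimation of invariance entropy studied in~\cite{tkz}. For $\Sigma$ and the set $S$, this entropy is the growth rate, in bits per step, of the least number of words needed to keep every point in $S$. If the formula is satisfiable, then $O(2^k)$ words of length $k\tau$ suffice. Otherwise $\theta^{-k}$ are needed. So the second problem in Theorem~\ref{thm:main} is equally hard for the invariance entropy of the scalar system.
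\end{remark}

\section{Numerical Overapproximation}\label{sec:numerics}
This section shows that the exponent $\log N/\log d$ in Theorem~\ref{thm:main} has the right order. We start with the first problem of that theorem.

\begin{lemma}\label{lem:zero}
For every instance and integer $L\ge1$, one can certify in time $N^{O(L)}$ either that $h\le(\log n)/L$ or that $h>0$.
\end{lemma}
\begin{proof}
If $\chi=1$, then $h=0$, so assume $\chi\ge2$. Let $Z_0:=S$. Let $Z_{i+1}$ consist of the states from which some word of length $L$ keeps all trajectories in $S$ and takes them to $Z_i$. These sets decrease, so $Z:=Z_n$ is a fixed point. Let $Z^*\supseteq Z$ be the set of states from which state feedback can force a visit to $Z$ without leaving $S$. All these sets are computable in time $N^{O(L)}$.

If $Z^*=S$, steer to $Z$, transmit the state once every $L$ steps for an arbitrarily long time, and then finish. This gives $h\le(\log n)/L$.

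Otherwise, take any reach-spanning tree. At a state of $S\setminus Z^*$, every safe input has a successor in $T$ or in $S\setminus Z^*$. So some path from the root reaches a first terminal node $\pi$ through nodes whose sets all meet $S\setminus Z^*$. Suppose that $nL$ consecutive nodes strictly between the root and $\pi$ had one child each. Their inputs would keep all trajectories from a state outside $Z_n$ in $S$ for $nL$ steps, which is impossible. The root has at least two children, so $c(\pi)\ge|\pi|/(nL)$. Hence $h\ge1/(nL)$.
\end{proof}

With $L=\lceil2\log N/\log d\rceil$, this solves the first problem of Theorem~\ref{thm:main} in time $N^{O(\log N/\log d)}$, for every $d$ allowed there. It gives no error guarantee when $h$ is small but positive. The next result does. We have not tried to optimize its constants.

\begin{theorem}\label{thm:lp}
For every instance with $N\ge16$ and every integer $L$ with $1\le L\le\log N/\log\log N$, one can compute in time $N^{O(L)}$ a number $\bar h$ with
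\[
h\le\bar h\le23h+138\,\frac{\log N}{L}.
\]
\end{theorem}

We first describe the algorithm and then prove the theorem.

\subsection{The linear program}
Put $K:=\lceil N^{2/L}\rceil\ge\log^2N$. Then $K\ge\max\{16,2L\}$, $e^K>2N^3$, $K^L>n$ and $\log K\le3(\log N)/L$. We measure rates in units of $\log K$ bits and test a rate $\lambda\in[1;L+1]$. Let $\cF$ consist of $S$, the singletons of $S$ and the sets $F_S(x,u)$ with $x\in S$. Then $\#\cF\le2N^2$.

A \emph{label} is a pair $a=(u,k)\in U\times[1;L]$. It stands for a node with input $u$ and at most $K^k$ children. A \emph{record} $w$ is a number $k_0\in[1;L]$ followed by a string of \emph{probes} ${?}a$ and \emph{moves} ${!}a$. A probe asserts that the current node has a child with label $a$, and a move descends to such a child.

Let $k(w)$ be the number $k$ in the last move of $w$, or $k_0$ if there is no move. Define the \emph{charge} by $\|k_0\|:=0$, $\|w{?}a\|:=\|w\|$ and $\|w{!}a\|:=\|w\|+k(w)$. If $w$ has $t$ moves, put $\Delta(w):=\lambda t-\|w\|$. A record is \emph{open} if $\|w\|<L$ and it has fewer than $2L$ probes. We use only open records and their extensions by one item. There are $N^{O(L)}$ of them, and all satisfy $\Delta(w)>-2L$.

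Fix $B_0\in\cF$, a budget $\beta\in\Z$ and a function $\psi:S\to\Z$. For an open $w$ and a label $a=(u,k)$, put $\beta':=\beta+\Delta(w{!}a)$. We call $a$ \emph{permitted} for $x$ at $w$ if
\begin{itemize}
\item $u$ is safe at $x$;
\item $\beta'\ge0$ in case $F(x,u)$ meets $T$;
\item $\beta'\ge\psi(x')$ for all $x'\in F_S(x,u)$ in case $\|w{!}a\|\ge L$.
\end{itemize}
Consider real variables $0\le z(w,B)\le y(w)$, with $B\in\cF$. For all open $w$ and all $x\in B\in\cF$, we require
\begin{equation}\label{eq:lp1}
\max\Big\{\sum_a y(w{?}a),\ \sum_a y(w{!}a)\Big\}\le K^{k(w)}y(w),
\end{equation}
\begin{equation}\label{eq:lp2}
z(w,B)\le\sum_{a}\min\big\{z(w{?}a,B),\,z(w{!}a,F_S(x,u))\big\}.
\end{equation}
The sum in~\eqref{eq:lp2} runs over the labels $a=(u,k)$ permitted for $x$ at $w$. We call $(B_0,\beta)$ \emph{$\psi$-feasible} if, for some $k_0$, there is a solution with $y(k_0)=z(k_0,B_0)=1$. With one more variable for each minimum, this is decided by linear programming in time $N^{O(L)}$.

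The algorithm starts with $\psi\equiv H:=2Ln$. While there are $x\in S$ and $\beta\in[-H;\psi(x)-1]$ such that $(\{x\},\beta)$ is $\psi$-feasible, it stores a solution and sets $\psi(x):=\beta$. This ends after at most $2Hn$ updates. It then \emph{accepts} $\lambda$ if $(S,0)$ is $\psi$-feasible.

\begin{lemma}\label{lem:complete}
If $h<(\lambda-1)\log K$, then $\lambda$ is accepted.
\end{lemma}
\begin{proof}
Take a reach-spanning tree of rate at most $(\lambda-1)\log K$. After pruning children whose sets are covered by their siblings, we have $b(\pi)\le n$. Let $k_\pi\in[1;L]$ be least with $b(\pi)\le K^{k_\pi}$, and give $\pi$ the label $(u_\pi,k_\pi)$. Let $\beta_\pi$ be $\lambda|\pi|$ minus the sum of $k$ over the proper ancestors of $\pi$. That sum is at most $|\pi|+c(\pi)/\log K$, so $\beta_\pi\ge0$ at terminal nodes.

Let $\psi$ be the final function. It takes at most $n$ values, so there is $\gamma\in\{0,-2L,\dots,-2Ln\}$ such that none of them lies in $(\gamma-2L,\gamma]$. We prove the following by induction from the leaves: if $B_0\in\cF$, $B_0\subseteq Y_\pi$ and $\beta=\max\{\beta_\pi,\gamma\}$, then $(B_0,\beta)$ is $\psi$-feasible. At the root this is the lemma. Since the algorithm has stopped, the statement at $\pi$ implies
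\begin{equation}\label{eq:ind}
\psi(x)\le\max\{\beta_\pi,\gamma\}\quad\text{for all }x\in Y_\pi .
\end{equation}

Put $k_0:=k_\pi$ and $V(k_0):=\{\pi\}$. Let $V(w{?}a)$ be the set of nodes in $V(w)$ that have a child with label $a$, and let $V(w{!}a)$ be the set of these children. Define
\[
y(w):=\#V(w),\quad z(w,B):=\#\{v\in V(w)\mid B\subseteq Y_v\},
\]
and set the variables of records with any other first entry to zero. Then~\eqref{eq:lp1} holds.

To verify~\eqref{eq:lp2}, choose for each $v$ counted by $z(w,B)$ a child $v'$ whose set contains $x$. Let $a=(u,k)$ be its label. Then $v$ is counted by $z(w{?}a,B)$ and $v'$ by $z(w{!}a,F_S(x,u))$, and distinct $v$ give distinct $v'$. It remains to see that $a$ is permitted. The input $u$ is safe at $x$, and $\beta'\ge\max\{\beta_{v'},\gamma-2L\}$. If $F(x,u)$ meets $T$, then $v'$ is terminal and $\beta'\ge0$. For $x'\in F_S(x,u)$, inequality~\eqref{eq:ind} at $v'$ gives $\psi(x')\le\beta_{v'}$ or $\psi(x')\le\gamma$. In the second case $\psi(x')\le\gamma-2L$, by the choice of $\gamma$. So $\psi(x')\le\beta'$ in both cases.
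\end{proof}

\subsection{From solutions to a coder-controller}
For a solution, put $\rho(w,B):=z(w,B)/y(w)\in[0,1]$, with $0/0:=0$. A symbol costs the same whichever successor occurs, so the size of the next alphabet must be settled before that successor is known. The next lemma allows this, because its first alternative does not involve $x$.

\begin{lemma}\label{lem:menu}
Let $w$ be open, $y(w)>0$ and $k:=k(w)$. There are sets of labels $E(w)$ and $E_j(w)$, $j\ge k$, with $\#E(w)\le K^{4k}$ and $\#E_j(w)\le K^{5j}$, such that every $B\in\cF$ with $\rho:=\rho(w,B)>0$ satisfies one of the following.
\begin{enumerate}
\item[(i)] $\rho(w{?}a,B)\ge K^j\rho$ for some $j\ge k$ and $a\in E_j(w)$.
\item[(ii)] For every $x\in B$, some permitted $a=(u,k')\in E(w)$ has $\rho(w{!}a,F_S(x,u))\ge K^{-2k}\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:lp1}, $\nu(a):=y(w{?}a)/(K^ky(w))$ is a measure of mass at most one. Any family of at most $2N^3$ sets of measure at least $K^{-i}$ can be met by $K^{i+1}$ labels. Indeed, that many independent samples from the normalized measure miss a given set with probability at most $e^{-K}$.

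Let $\Gamma_j(B)$ be the set of labels with $K^j\rho\le\rho(w{?}a,B)<K^{j+1}\rho$. Let $\Gamma(B,x)$ be the set of labels permitted for $x$ with $\rho(w{?}a,B)<K^k\rho$ and $\rho(w{!}a,F_S(x,u))\ge K^{-2k}\rho$. Choose $E_j(w)$ to meet all sets $\Gamma_j(B)$ of measure at least $K^{-4j}$. Choose $E(w)$ to meet all sets $\Gamma(B,x)$ of measure at least $K^{-3k}$. The size bounds follow.

Suppose that (i) fails, so that $\nu(\Gamma_j(B))<K^{-4j}$ for all $j\ge k$. Fix $x\in B$ and write $z:=z(w,B)$. The labels in the sets $\Gamma_j(B)$ with $j\ge k$ contribute at most
\[
\sum_{j\ge k}K^{j+1+k}K^{-4j}z\le\sum_{j\ge1}K^{-j}z\le z/4
\]
to the sum in~\eqref{eq:lp2}. By~\eqref{eq:lp1}, the labels with $\rho(w{!}a,F_S(x,u))<K^{-2k}\rho$ contribute at most $K^{-k}z\le z/4$. So $\Gamma(B,x)$ contributes at least $z/2$, and each of its labels contributes at most $K^{2k}\nu(a)z$. Thus $\nu(\Gamma(B,x))\ge K^{-2k}/2\ge K^{-3k}$, which gives (ii).
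\end{proof}

\begin{lemma}\label{lem:sound}
If $\lambda$ is accepted, then $h\le23\lambda\log K$.
\end{lemma}
\begin{proof}
\emph{The coder-controller:} it works in phases, each of which uses one solution. The first uses the solution for $(S,0)$. Both sides keep a record $w$, and the coder also keeps a set $B\in\cF$ that contains the current state $x$. A phase starts from $(w,B)=(k_0,B_0)$, where $\rho=1$.

In each step, the coder appends probes to $w$ by alternative (i) as long as this is possible, following a fixed rule that depends only on $(w,B)$. Call $j$ the \emph{level} of such a probe. It then appends a move given by (ii) for $x$ and replaces $B$ by $F_S(x,u)$. The controller applies $u$. The phase ends when $\|w\|\ge L$.

If $s^*$ is the sum of all levels so far in the phase, then
\begin{equation}\label{eq:pot}
1\ge\rho(w,B)\ge K^{s^*-2\|w\|},\quad\text{so}\quad s^*\le2\|w\|.
\end{equation}
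Hence the first step has no probes, and the record stays open until the phase ends. The symbol of a step consists of its probes with their levels, its move, and the sum of the levels of the \emph{next} step of the phase, if there is one. The coder knows this sum, since it depends only on the new pair $(w,B)$.

Suppose that a phase ends in a state $x\in S$, and let $\psi$ be the function for which its solution was computed. If $\psi(x)=H$, the finishing controller takes over. Otherwise the next phase uses the stored solution that gave $\psi(x)$ its value. In both cases the next symbol also contains $x$. Each phase has at most $L$ steps and uses a solution computed earlier than that of the preceding phase. All inputs are safe, so the task is solved in bounded time.

\emph{Bounding the charge:} charge $k(w)$ for each move from $w$, and $L$ for each finishing step. Call $\lambda t$ minus the total charge the balance at time $t$. By the third condition on permitted labels, each phase starts with a balance of at least its budget $\beta$, and the finishing controller starts with at least $H\ge nL$. With the second condition, this shows that a run entering $T$ at time $t$ has total charge at most $\lambda t$.

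\emph{Bounding the cost:} consider a step with announced level sum $s$, and let $k=k(w)$. There are at most $2^s$ sequences of levels, $K^{5s}$ choices of probes for each, $K^{4k}$ moves and $2L\le K$ announcements. So at most $K^{6s+5k}$ symbols are possible. By~\eqref{eq:pot}, such steps cost at most $17\|w\|\log K$ bits up to any moment of a phase.

The first symbol after a completed phase has at most $nK^{5L}\le K^{6L}$ possible values, and that phase had charge at least $L$. Each further finishing step costs at most $L\log K$ bits. The total cost is therefore at most $23\log K$ times the total charge, and Lemma~\ref{lem:basic} applies.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:lp}.} Since $h\le\log n<L\log K$, the number $\lfloor h/\log K\rfloor+2$ lies in $[1;L+1]$. It is accepted by Lemma~\ref{lem:complete}. Return $\bar h:=23\lambda\log K$ for the least accepted $\lambda$. With Lemma~\ref{lem:sound}, we get $h\le\bar h\le23h+46\log K$, and $\log K\le3(\log N)/L$. \hfill\QED

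\begin{remark}
Let the target be avoidable and $(\log N)^{277}\le d\le N$. For $L=\lceil276\log N/\log d\rceil$, the bound $\min\{\bar h,\log d\}$ has error at most
\[
\min\{22h+\tfrac12\log d,\ \log d-h\}\le\tfrac{45}{46}\log d .
\]
It is computed in time $N^{O(\log N/\log d)}$. By Theorem~\ref{thm:main} with $\eps=1/50$, this exponent is optimal up to a constant factor, under ETH and for $d\le N^\eta$. The time is polynomial when $d$ is a fixed power of $N$. So the condition $d=N^{o(1)}$ at the end of Theorem~\ref{thm:main} cannot be dropped.
\end{remark}

\section{Examples}\label{sec:examples}
The first example gives the worst-case error of the procedure of~\cite{tz}. The second revisits the case study of that paper.

\begin{example}\label{eg:chain}
The procedure takes a memoryless controller that is constant on the cells of a partition $\mathcal A$ of $S$. It returns the rate of the tree of all closed-loop paths between cells. The root has $\#\mathcal A$ children, one of which is terminal, and no node has more. So the output is always $\log\#\mathcal A$. This equality is noted in~\cite[Sec.~II]{tz} under additional conditions.

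Now let $S=[1;n]$ and $T=\{0\}$. The input $u_i$ moves $i$ to $i-1$ and is unsafe elsewhere, and one more input leaves every state fixed. The target is avoidable and $d=1$, so Theorem~\ref{thm:poly} gives the exact value $h=0$. A memoryless controller that solves the task must apply $u_i$ at $i$. The procedure therefore returns $\log n$.
\end{example}

\begin{example}
In the three-room model of~\cite[Ex.~3]{tz}, $Q=[17.4,24]^3$, $T=[22,24]^3$ and $U=[0,0.6]^3$. The reported bound is $6.1699=\log72$, for a partition with $72$ cells. With all three inputs equal to $0.44$, the dynamics become
\[
x_i^+=0.0154\,x_i+0.45\,(x_{i-1}+x_{i+1})+1.935 .
\]
The coefficients are nonnegative and sum to $0.9154$. The map is thus a monotone contraction in the maximum norm, and all coordinates of its fixed point equal $1.935/0.0846\approx22.87$. It maps $Q$ into itself, and some iterate maps $Q$ into $T$. Hence the entropy of the continuous-state model is zero.
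\end{example}

\section{Conclusion}
The reachability entropy of a finite abstraction can be bounded in polynomial time with error $\log d$ when the target is avoidable, and $\log(1+\ln n)$ otherwise. The second figure is sharp unless $\mathrm P=\mathrm{NP}$. The first is sharp under ETH for $d=N^{o(1)}$, already for scalar Lipschitz systems. For $d$ between a fixed power of $\log N$ and a small power of $N$, the time needed to save a small fixed fraction of it is $N^{\Theta(\log N/\log d)}$ under ETH. We do not know whether such a saving is possible in quasi-polynomial time for constant $d$, or whether the lower bound holds for scalar systems whose safe set is a single interval.

\end{document}
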